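# Strong Convergence with Vanishing Resolvent Parameters for Split Null Point and Generalized Mixed Equilibrium Problems in Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oyewole and Mewomo proved strong convergence of a viscosity iteration for a consistent split null point problem coupled with a generalized mixed equilibrium problem. They require all resolvent parameters to stay away from zero. We give a modified iteration, also free of operator norms, which has the same strong limit as soon as each parameter sequence satisfies $\sum\lambda_n=\infty$. For the sum of a subdifferential and an inverse strongly monotone mapping with known modulus, $\sum\sqrt{\lambda_n}=\infty$ suffices. In infinite dimension, both conditions are necessary for their classes of null point operators: if one fails, no deterministic resolvent method converges to a solution of every problem, even weakly. For the equilibrium parameters, we prove necessity only of the second condition. We also obtain a residual estimate and a lower bound of the same order for general maximal monotone operators with common parameters in $(0,1]$.

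**Keywords:** split null point problem; generalized mixed equilibrium problem; resolvent; vanishing parameters; strong convergence; lower bound

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. The Generalized Mixed Equilibrium Problem (GMEP), which extends the equilibrium problem of Blum and Oettli [1], asks for $x\in C\cap\operatorname{dom}\phi$ with

$$\Theta(x,y):=F(x,y)+\langle g(x),y-x\rangle+\phi(y)-\phi(x)\ge0\quad\text{for all }y\in C. \tag{1}$$

Here $F:C\times C\to\mathbb R$, $g:C\to H_1$, and $\phi:H_1\to\mathbb R\cup\{+\infty\}$. We write $GMEP(F,g,\phi)$ for its solution set.

A null point of a maximal monotone operator $A$ is usually sought through the resolvents $J^A_\lambda=(I+\lambda A)^{-1}$, as in Martinet's iteration $x_{n+1}=J^A_{\lambda_n}x_n$ [2]. When a null point exists, Brézis and Lions [3] proved weak convergence if $\sum\lambda_n^2=\infty$, and, for subdifferentials, if $\sum\lambda_n=\infty$. Güler's accelerated method [4] makes the values of a convex function tend to the infimum if $\sum\sqrt{\lambda_n}=\infty$.

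The split feasibility problem of Censor and Elfving [5] links constraints in two spaces by a bounded linear operator $L:H_1\to H_2$. Byrne et al. [6] extended it to null points, and López et al. [7] introduced a stepsize that avoids $\|L\|$. Given maximal monotone operators $A_1,\dots,A_N$ on $H_1$ and $B_1,\dots,B_N$ on $H_2$, Oyewole and Mewomo [8] sought a point of

$$\Omega=\{x\in GMEP(F,g,\phi):\ 0\in A_ix,\ 0\in B_i(Lx),\ i=1,\dots,N\}. \tag{2}$$

Their iteration is of Moudafi's viscosity type [9]:

$$u_n=K_{r_n}x_n,\qquad z_n=u_n-\gamma_nL^*(I-\Phi_n^B)Lu_n,\qquad x_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)\Phi^A_nz_n. \tag{3}$$

Here $K_r$ is the resolvent of (1), $\Phi_n^A$ and $\Phi^B_n$ are products of resolvents with parameters $\lambda_{i,n}$, $\gamma_n$ is self-adaptive, and $f$ is a contraction (a gradient in [8]). Their Theorem 1 gives $x_n\to p=P_\Omega f(p)$ when $g$ is $\beta$-inverse strongly monotone, $0<a\le r_n\le b<2\beta$, and $0<\lambda_i\le\lambda_{i,n}<1$.

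Later work has enlarged the model, for instance to multiple output sets [10]. The closest result on the parameters that we know is due to Sulaver [11], who lets $r_n\to0$ in a related split iteration. The hypotheses there force $\sum r_n^2=\infty$ for monotone bifunctions, and $\sum r_n=\infty$ for convex potentials and inverse strongly monotone fields. Both exponents are shown to be sharp for that iteration. This leaves two questions.

1. Can another iteration reach $p$ with smaller parameters, chosen independently for each operator?
2. How small must the parameters be before every method fails?

Theorem 1 halves both exponents, for all the operators in (2) at once, with no regularity of the parameter sequences and no error bound. Theorem 2 shows that, in infinite dimension, no deterministic method can go further for the operators $A_i$ and $B_i$. The same holds for the GMEP when $F(x,y)=h(y)-h(x)$ and $g$ is inverse strongly monotone.

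Several ingredients are known. The outer step combines [7] and [9]. The inner routines are proximal iterations for a strongly monotone subproblem, one of them accelerated in the manner of [4,12]. Approximating a resolvent inside an anchored iteration also occurs in [13]. The converse uses a resisting oracle [14] together with the classical Cayley transform. The related lower bounds in [15,16] concern a fixed number of evaluations, whereas we construct two problems that remain indistinguishable during an entire infinite run.

## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. A mapping $T$ is $\beta$-inverse strongly monotone ($\beta$-ism) if $\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2$ on its domain. The point $p=P_\Omega f(p)$ is characterized by $p\in\Omega$ and

$$\langle f(p)-p,q-p\rangle\le0\quad\text{for all }q\in\Omega. \tag{4}$$

**Lemma 1** ([17]). *Every monotone operator on a Hilbert space has a maximal monotone extension. A monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case $J_\lambda^M$ and $I-J^M_\lambda$ are nonexpansive, and the fixed point set of $J^M_\lambda$ is the closed convex set $M^{-1}(0)$. Moreover, $x_k\rightharpoonup x$ and $x_k-J_1^Mx_k\to0$ imply $0\in Mx$.*

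**Lemma 2** ([8, Lemma 5]). *If $M$ is maximal monotone and $0<s\le r$, then $\|x-J^M_sx\|\le2\|x-J^M_rx\|$.*

**Lemma 3** ([18]). *Let $Y$ be a nonempty subset of a Hilbert space and let $\Gamma(y)$, $y\in Y$, be weakly compact sets. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_i\Gamma(y_i)$ for all finite subsets of $Y$, then $\bigcap_{y\in Y}\Gamma(y)\neq\emptyset$.*

**Lemma 4** ([19]). *Let $a_k\ge0$ and $a_{k+1}\le(1-b_k)a_k+b_kc_k+\varepsilon_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$, $\limsup c_k\le0$, $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. Then $a_k\to0$.*

We make the following standing assumptions. The mapping $g$ is monotone and continuous. The function $\phi$ is convex and lower semicontinuous, and $C_\phi:=C\cap\operatorname{dom}\phi\ne\emptyset$. For all $x,y,z\in C$:

- (C1) $F(x,x)=0$;
- (C2) $F(x,y)+F(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
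- (C4) $F(x,\cdot)$ is convex and lower semicontinuous.

The next lemma is known for real-valued bifunctions [20]. We include a proof because $\phi$ may take the value $+\infty$.

**Lemma 5.** *Put $M_0x=\{a:\Theta(x,y)\ge\langle a,y-x\rangle\text{ for all }y\in C\}$ for $x\in C_\phi$, and $M_0x=\emptyset$ otherwise. Then $M_0$ is maximal monotone and $M_0^{-1}(0)=GMEP(F,g,\phi)$. The point $u=J_r^{M_0}x$ is the equilibrium resolvent $K_rx$, that is,*

$$\Theta(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$

**Proof.** We have $\Theta(x,y)+\Theta(y,x)\le0$ on $C_\phi$, so only maximality needs proof. Fix $x\in H_1$, put $\chi=\frac12\|\cdot-x\|^2$, and for $y\in C_\phi$ set

$$\Gamma(y)=\{z\in C:\Theta(y,z)+\chi(z)\le\chi(y)\}\subset C_\phi .$$

This set is closed and convex. It is bounded because $\Theta(y,\cdot)$ has a continuous affine minorant. If $z=\sum t_iy_i$ is a convex combination of points of $C_\phi$, then

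$$\sum t_i[\Theta(y_i,z)+\chi(z)-\chi(y_i)]\le-\sum t_i\Theta(z,y_i)\le0 .$$

By Lemma 3, some $z$ lies in every $\Gamma(y)$. For $y\in C_\phi$ and $y_t=z+t(y-z)$, $0<t<1$,

$$0=\Theta(y_t,y_t)\le t\Theta(y_t,y)+(1-t)(\chi(y_t)-\chi(z)).$$

Divide by $t$ and let $t\downarrow0$. Condition (C3), continuity of $g$ and lower semicontinuity of $\phi$ give $\Theta(z,y)\ge\langle x-z,y-z\rangle$. Hence $x\in z+M_0z$, and Lemma 1 applies. □

We call a maximal monotone operator **composite** if it has the form $M=\partial\psi+T$, where $\psi$ is proper, convex and lower semicontinuous and $T$ is $\beta$-ism on $\operatorname{dom}\psi$ for a known $\beta>0$. Subdifferentials are composite. So is $M_0$ when $F(x,y)=h(y)-h(x)$ and $g$ is $\beta$-ism: take $T=g$, with $\psi=h+\phi$ on $C$ and $\psi=+\infty$ elsewhere.

Replacing $M$ by $2\beta M$ and each parameter $\lambda$ by $\lambda/(2\beta)$ leaves the resolvents, the null points and the divergence conditions below unchanged. We therefore normalize composite operators so that $T$ is $\frac12$-ism.

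## 3. Main Result

Put $M_i=A_i$ and $M_{N+i}=B_i$ for $1\le i\le N$. Put $L_j=I$ for $0\le j\le N$ and $L_j=L$ for $N<j\le2N$. Then $\Omega$ is the zero set of the residual

$$\operatorname{res}(x)=\Big(\sum_{j=0}^{2N}\|L_jx-J_1^{M_j}L_jx\|^2\Big)^{1/2}.$$

At step $n=1,2,\dots$, the resolvent of $M_j$ may be evaluated once, with a prescribed parameter $\lambda_{j,n}>0$. Thus $\lambda_{0,n}=r_n$. Each $M_j$ is assigned an exponent $s_j\in\{1,\frac12\}$, where $s_j=\frac12$ is allowed only if $M_j$ is composite.

**Routine $\mathcal R(M,s,w)$.** Start from $(t,y,v)=(0,w,w)$. On receiving a parameter $\lambda$, make one of the following updates.

- If $\lambda\ge1$, stop and return $J^M_\lambda w$.
- If $\lambda<1$ and $s=1$, set
$$t_+=(1-\lambda)t+\lambda,\qquad v_+=J_\lambda^M((1-\lambda)v+\lambda w). \tag{5}$$
- If $\lambda<1$ and $s=\frac12$, let $\tau\in(0,1)$ be the positive root of $\tau^2=\lambda((1-\tau)t+\tau)$, and set
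$$\begin{aligned}&t_+=(1-\tau)t+\tau,\qquad \bar v=(1-\tau)v+\tau w,\qquad u=\frac{(1-\tau)t\,y+\tau\bar v}{t_+},\\ &y_+=J^M_\lambda u,\qquad v_+=\bar v-\frac\tau\lambda(u-y_+).\end{aligned} \tag{6}$$

After (5) or (6), stop and return $v_+$ if $t_+\ge\frac34$. Otherwise continue from the new state.

**Lemma 6.** *Let $M$ be maximal monotone, and composite if $s=\frac12$. As long as $\mathcal R(M,s,w)$ has not stopped, the parameters it has used satisfy $\sum\lambda^s<7$. Its returned point $v$ satisfies*

$$\|v-q\|\le\|w-q\|\ \text{ for all }q\in M^{-1}(0),\qquad \|w-J_1^Mw\|\le2\|w-v\|. \tag{7}$$

**Proof.** If the routine stops because $\lambda\ge1$, then (7) follows from Lemmas 1 and 2. Otherwise put $w^*=J^M_1w$. For the second inequality in (7), it suffices to prove $\|v-w^*\|\le\frac12\|w-w^*\|$.

*Case 1: $s=1$.* We have $1-t=\prod(1-\lambda)\le\exp(-\sum\lambda)$, so $t<\frac34$ implies $\sum\lambda<\ln4$. For a null point $q$,

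$$\|v_+-q\|\le(1-\lambda)\|v-q\|+\lambda\|w-q\|,$$

which gives the first inequality by induction. Since $w-w^*\in Mw^*$, we have $w^*=J_\lambda^M((1-\lambda)w^*+\lambda w)$. Hence $\|v-w^*\|\le(1-t)\|w-w^*\|$, which gives the second.

*Case 2: $s=\frac12$.* While $t<\frac34$, the relation $\tau^2=\lambda t_+$ yields

$$\sqrt{t_+}-\sqrt t\ge\frac{t_+-t}{2\sqrt{t_+}}=\frac{\sqrt\lambda(1-t)}2\ge\frac{\sqrt\lambda}8 .$$

Thus $\sum\sqrt\lambda\le8\sqrt{3/4}<7$ before stopping.

Translate so that $w=0$, and write $M=\partial\psi+T$. Fix $q\in\operatorname{dom}\psi$ and define

$$\psi_q=\psi+\langle Tq,\cdot\rangle,\qquad\Psi(y)=\psi_q(y)-\psi_q(q)+\tfrac12\|y\|^2,\qquad\Lambda(v)=\tfrac12\|q\|^2-\tfrac12\|v-q\|^2 .$$

We claim that every state satisfies

$$\Lambda(v)\ge t\,\Psi(y), \tag{8}$$

where terms with coefficient zero are omitted. This is true initially.

For one update, put $\kappa=(1-\tau)t$, $a=(u-y_+)/\lambda$ and $\delta=Ty_+-Tq$. Then $a-\delta\in\partial\psi_q(y_+)$, and (6) gives

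$$t_+=\kappa+\tau,\qquad v_+=(1-\tau)v-\tau a,\qquad t_+y_+=\kappa y+\tau v_+ . \tag{9}$$

The subgradient inequality at $y_+$, tested at $y$ and $q$ with weights $\kappa$ and $\tau$, gives

$$t_+\psi_q(y_+)-\kappa\psi_q(y)-\tau\psi_q(q)\le\tau\langle a-\delta,v_+-q\rangle .$$

Since $T$ is $\frac12$-ism,

$$\langle\delta,v_+-q\rangle\ge\tfrac12\|\delta\|^2+\langle\delta,v_+-y_+\rangle\ge-\tfrac12\|v_+-y_+\|^2 .$$

The last identity in (9) also gives

$$t_+\|y_+\|^2-\kappa\|y\|^2=\tau\|v_+\|^2-\tau\|v_+-y_+\|^2-\kappa\|y-y_+\|^2 .$$

Combining these three relations and substituting $\tau a=(1-\tau)v-v_+$, we obtain

$$\begin{aligned}t_+\Psi(y_+)-\kappa\Psi(y)&\le\tau\langle a,v_+-q\rangle+\tfrac\tau2\|v_+\|^2\\&=\Lambda(v_+)-(1-\tau)\Lambda(v)-\tfrac{1-\tau}2\|v_+-v\|^2 .\end{aligned}$$

This proves (8) by induction.

If $0\in Mq$, then $q$ minimizes $\psi_q$. Hence $\Psi\ge0$, and (8) gives $\|v-q\|\le\|q\|$. If $q=w^*$, then $-q\in\partial\psi_q(q)$, so

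$$\Psi(y)\ge\|q\|^2-\langle q,y\rangle+\tfrac12\|y\|^2\ge\tfrac12\|q\|^2 .$$

Now (8) gives $\|v-w^*\|^2\le(1-t)\|w^*\|^2$, which is at most $\frac14\|w^*\|^2$ on stopping. □

**Algorithm 1.** Choose $x_0\in H_1$. The steps $n$ are grouped into consecutive rounds $k=0,1,\dots$. At the beginning of round $k$, start $\mathcal R(M_j,s_j,L_jx_k)$ for every $j$. At step $n$, each routine that is still running makes one update with its parameter $\lambda_{j,n}$. When all routines have returned their points $v_{j,k}$, end the round by setting

$$\begin{cases}d_k=\sum_jL_j^*(L_jx_k-v_{j,k}),\qquad\rho_k=\sum_j\|L_jx_k-v_{j,k}\|^2,\\ z_k=x_k-\gamma_kd_k,\\ x_{k+1}=\alpha_kf(z_k)+(1-\alpha_k)z_k,\end{cases} \tag{10}$$

where $\gamma_k=\rho_k/(2\|d_k\|^2)$ if $d_k\ne0$, and $\gamma_k=0$ otherwise.

If $K\ge1$ rounds are complete after step $n$, the reported point $\hat x_n$ is an iterate $x_k$ that minimizes $\|z_k-x_k\|$ over $\lfloor K/2\rfloor\le k<K$. If $K=0$, put $\hat x_n=x_0$. The algorithm uses neither $\|L\|$ nor any future parameter.

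**Theorem 1.** *Let the standing assumptions hold, let $L$ be bounded and linear, let all $A_i$ and $B_i$ be maximal monotone, and suppose $\Omega\neq\emptyset$. Let $f:H_1\to H_1$ be a contraction with constant $c\in[0,1)$. Let $\alpha_k\in(0,1)$ satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Assume that*

$$\sum_{n=1}^\infty\lambda_{j,n}^{s_j}=\infty\qquad(j=0,\dots,2N), \tag{11}$$

*where $s_j=1$, or $s_j=\frac12$ and $M_j$ is composite. Then:*

*(i) Every round of Algorithm 1 is finite, and $x_k$ and $\hat x_n$ converge strongly to $p=P_\Omega f(p)$.*

*(ii) If $\alpha_k=1/(k+2)$, then for every $n\ge1$,*

$$\operatorname{res}(\hat x_n)\le\frac{32\,\ell D}{\sqrt{\sigma_n}},\qquad\sigma_n=\sum_{i=1}^n\min\{1,\lambda_{0,i}^{s_0},\dots,\lambda_{2N,i}^{s_{2N}}\}, \tag{12}$$

*where $\ell^2=N+1+N\|L\|^2$ and $D=\max\{\|x_0-p\|,\|f(p)-p\|/(1-c)\}$.*

**Proof.** (i) The rounds are finite by Lemma 6 and (11). The set $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $p$.

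Squaring the first inequality in (7), with $q=L_jp$, and summing over $j$ gives $\rho_k\le2\langle d_k,x_k-p\rangle$. In particular, $d_k=0$ implies $\rho_k=0$. Put $\Delta_k=\|z_k-x_k\|^2=\gamma_k\rho_k/2$. Then

$$\|z_k-p\|^2\le\|x_k-p\|^2-\gamma_k\rho_k+\Delta_k=\|x_k-p\|^2-\Delta_k. \tag{13}$$

Since $\|d_k\|\le\ell\sqrt{\rho_k}$, the second inequality in (7) gives

$$\operatorname{res}(x_k)\le2\sqrt{\rho_k}\le4\ell\sqrt{\Delta_k}. \tag{14}$$

Let $b_k=(1-c)\alpha_k$. From (10),

$$\|x_{k+1}-p\|\le(1-b_k)\|z_k-p\|+b_kD, \tag{15}$$

so $\|x_k-p\|\le D$ for all $k$. The vector $x_{k+1}-p-\alpha_k(f(p)-p)$ has norm at most $(1-b_k)\|z_k-p\|$. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (13), we get

$$\|x_{k+1}-p\|^2\le(1-b_k)\|x_k-p\|^2+b_kc_k,$$

where

$$c_k=\frac{2\langle f(p)-p,x_{k+1}-p\rangle}{1-c}-\frac{1-b_k}{b_k}\Delta_k .$$

Suppose that $c_k\ge\varepsilon>0$ along a subsequence. The first term of $c_k$ is bounded and $b_k\to0$, so $\Delta_k\to0$ along this subsequence. Hence $x_{k+1}-x_k\to0$ along it too. Pass to a further subsequence with $x_k\rightharpoonup q$. By (14) and Lemma 1, $q\in\Omega$. By (4), the first term of $c_k$ then has a nonpositive limit, a contradiction.

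Thus $\limsup c_k\le0$, and Lemma 4 gives $x_k\to p$. The index selected in the definition of $\hat x_n$ tends to infinity, so $\hat x_n\to p$.

(ii) Suppose $K$ rounds are complete after step $n$. By Lemma 6, each round, complete or not, contributes less than $8$ to $\sigma_n$. Hence $\sigma_n<8(K+1)$. If $K=0$, then (12) follows from $\operatorname{res}(x_0)\le\ell\|x_0-p\|$.

Let $K\ge1$. By (13), (15) and convexity of the square,

$$\Delta_k\le\|x_k-p\|^2-\|x_{k+1}-p\|^2+\alpha_kD^2 .$$

There are at least $K/2$ indices with $\lfloor K/2\rfloor\le k<K$, and their $\alpha_k$ sum to at most $1$. The smallest $\Delta_k$ among them is therefore at most $4D^2/K$. Now (14) and $K>\sigma_n/16$ give (12). □

The following special case contains the hypotheses of [8, Theorem 1].

**Corollary 1.** *Let the data, $f$ and $\alpha_k$ be as in Theorem 1, and let $A_i$ and $B_i$ share the parameters $\lambda_{i,n}$. If $\sum_nr_n=\infty$ and $\sum_n\lambda_{i,n}=\infty$ for each $i$, then Algorithm 1 with all $s_j=1$ converges strongly to $p=P_\Omega f(p)$. If $F(x,y)=h(y)-h(x)$ and $g$ is $\beta$-ism with known $\beta$, the choice $s_0=\frac12$ weakens the condition on $r_n$ to $\sum_n\sqrt{r_n}=\infty$.*

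We turn to the necessity of (11). Fix an index $j$. A **deterministic resolvent method** knows all the data except those defining $M_j$. At step $n$ it chooses a point $x$ and a number $\lambda\in(0,\lambda_{j,n}]$, receives $J^{M_j}_\lambda x$, and reports a point $\hat x_n$. Its choices and reports are arbitrary functions of the known data and the answers received. No linearity, continuity or memory restriction is imposed. Algorithm 1 is such a method.

Let $H$ be an infinite-dimensional real Hilbert space, which may be separable. On $H\times H$ put

$$Q(y,a)=\langle y,a\rangle,\qquad[(y,a),(y',a')]=\langle y,a'\rangle+\langle a,y'\rangle .$$

Call a linear subspace *skew* if $Q$ vanishes on it. A skew subspace is the graph of a monotone operator, and $[\cdot,\cdot]$ vanishes on it by polarization.

Fix a plane $E\subset H$ with orthonormal basis $e_1,e_2$. For linear maps $Z,W:E\to E^\perp$, define

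$$\omega(\xi,\eta)=(\xi+Z\xi+W\eta,\ \eta)\qquad(\xi,\eta\in E).$$

Then $Q(\omega(\xi,\eta))=\langle\xi,\eta\rangle$. Call $(G,Z,W)$ a *position* if $G$ is a finite-dimensional skew subspace and $[\zeta,\omega(\xi,\eta)]=0$ for all $\zeta\in G$ and $\xi,\eta\in E$. The triple $(\{0\},0,0)$ is a position.

**Lemma 7.** *Let $(G,Z,W)$ be a position, $x\in H$, $\mu\in\mathbb R\setminus\{0\}$ and $\epsilon=\operatorname{sgn}\mu$. There are a pair $(y,a)$ with $y+\mu a=x$ and a linear isometry $U:E\to E^\perp$ such that*

$$\big(G+\mathbb R(y,a),\ Z+\sqrt{|\mu|}\,U,\ W+\epsilon\sqrt{|\mu|}\,U\big)$$

*is a position. The range of $U$ can be taken orthogonal to any prescribed finite-dimensional subspace.*

**Proof.** Let $X$ be a finite-dimensional subspace containing the prescribed one, $x$, $E$, $Z(E)$, $W(E)$, and both components of every element of $G$. Choose $U$ with $U(E)\perp X$, and a unit vector $e\perp X+U(E)$. The new maps define

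$$\omega'(\xi,\eta)=\omega(\xi,\eta)+\big(\sqrt{|\mu|}\,U(\xi+\epsilon\eta),0\big).$$

Put $\pi^\pm(y,a)=y\pm\mu a$. For $\theta,\theta'\in H\times H$,

$$\langle\pi^+\theta,\pi^+\theta'\rangle-\langle\pi^-\theta,\pi^-\theta'\rangle=2\mu[\theta,\theta']. \tag{16}$$

Take $\theta=\zeta+\omega(\xi,\eta)$ and $\theta'=\zeta+\omega'(\xi,\eta)$ with $\zeta\in G$. Since $Q(\theta)=\langle\xi,\eta\rangle$ and $\pi^-\theta\in X$,

$$\begin{aligned}\|\pi^-\theta'\|^2&=\|\pi^+\theta\|^2-4\mu\langle\xi,\eta\rangle+|\mu|\,\|\xi+\epsilon\eta\|^2\\&=\|\pi^+\theta\|^2+|\mu|\,\|\xi-\epsilon\eta\|^2 .\end{aligned}$$

Consequently,

$$|\langle x,\pi^+\theta'\rangle|=|\langle x,\pi^+\theta\rangle|\le\|x\|\,\|\pi^-\theta'\| .$$

Thus $\pi^-\theta'\mapsto\langle x,\pi^+\theta'\rangle$ is a well-defined linear functional of norm at most $\|x\|$ on a subspace of $X+U(E)$. Represent it by a vector of that subspace, and add a multiple of $e$ to obtain a representing vector $v$ with $\|v\|=\|x\|$.

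Set $y=(x+v)/2$ and $a=(x-v)/(2\mu)$, so that $\pi^+(y,a)=x$ and $\pi^-(y,a)=v$. By (16), $Q(y,a)=0$ and $[(y,a),\theta']=0$ for all $\theta'$ as above. Finally, $[\zeta,\omega'(\xi,\eta)]=0$ for $\zeta\in G$, because $U(E)\perp X$. The new triple is therefore a position. □

**Theorem 2.** *Let $H_1=H_2=H$ be infinite-dimensional and let $L=I$. Fix $j$ and a deterministic resolvent method.*

*(i) If $j\ge1$ and $\sum_n\lambda_{j,n}<\infty$, there are two problems (2), differing only in $M_j$, on which the method reports the same sequence. Their solution sets are nonempty and at distance at least $\sqrt2$ from each other. Hence, on one of them, $\hat x_n$ does not converge weakly to a solution.*

*(ii) If $j\ge0$ and $\sum_n\sqrt{\lambda_{j,n}}<\infty$, the same holds with all operators subdifferentials, $F=0$ and $g=0$.*

*(iii) If $j\ge1$, then for any parameter sequence and any $n$ there is a consistent problem (2) with $D=\operatorname{dist}(0,\Omega)>0$ and*

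$$\operatorname{res}(\hat x_n)\ge\frac{D}{\sqrt{10\,(2+\lambda_{j,1}+\dots+\lambda_{j,n})}} .$$

**Proof.** Let $\Pi=\{x:\langle x,e_1+e_2\rangle=1\}$, and take $F=0$ and $g=0$. If $j\ge1$, take $C=\Pi$ and $\phi=0$, so that $M_0$ is the normal cone of $\Pi$. If $j=0$, take $C=H$ and let $A_1$ be that normal cone. All remaining operators other than $M_j$ are zero. In both cases $\Omega=\Pi\cap M_j^{-1}(0)$.

(i) Start from $(\{0\},0,0)$. Answer each query $(x,\lambda)$ by the point $y$ of Lemma 7 with $\mu=\lambda$, and keep the ranges of the isometries $U_n$ mutually orthogonal. Since $\sum|\mu_n|<\infty$, the series

$$Z=\sum_n\sqrt{|\mu_n|}\,U_n,\qquad W=\sum_n\operatorname{sgn}(\mu_n)\sqrt{|\mu_n|}\,U_n$$

converge. Let $\omega$ be defined by these limits, and let $G$ be the union of the increasing skew subspaces. Passing to the limit gives $[\zeta,\omega(\xi,\eta)]=0$ for every $\zeta\in G$. As $e_1\perp e_2$, both of the subspaces

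$$S_1=\overline{G+\omega(\mathbb Re_1\times\mathbb Re_2)},\qquad S_2=\overline{G+\omega(\mathbb Re_2\times\mathbb Re_1)}$$

are skew. Let $M^{(1)}$ and $M^{(2)}$ be maximal monotone extensions of them. Both graphs contain $G$, so both operators produce every answer that was given.

The point $q_1=e_1+Ze_1$ lies in $\Pi$, and $(q_1,0)\in S_1$. So the first problem is consistent. Also $t(We_2,e_2)\in S_1$ for all real $t$. If $0\in M^{(1)}q$, monotonicity gives

$$0\le\langle tWe_2-q,te_2\rangle=-t\langle q,e_2\rangle\quad\text{for all }t,$$

and hence $\langle q,e_2\rangle=0$. Every solution of the first problem thus has orthogonal projection $e_1$ on $E$. By symmetry, the second problem is consistent and its solutions have projection $e_2$. This proves (i).

(ii) For a query $(x,\lambda)$, put $\mu=\sqrt\lambda$. Apply Lemma 7 first with $(x,\mu)$ and then with $(x,-\mu)$, obtaining pairs $(y^+,a^+)$ and $(y^-,a^-)$. Answer by $y=(y^++y^-)/2$. The absolute values of the numbers used in Lemma 7 are again summable, so we can form $G$, $S_1$ and $S_2$ as before. Define

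$$\psi_i(y')=\inf\{\tfrac12\|a'\|^2:(y',a')\in S_i\}\qquad(i=1,2).$$

This function is convex and nonnegative, and $\psi_i(0)=0$. Since $S_i$ is weakly closed and balls are weakly compact, $\psi_i$ is lower semicontinuous and the infimum is attained when finite. Hence the null points of $\partial\psi_i$ are exactly the points $q$ with $(q,0)\in S_i$. As in (i), the two solution sets are nonempty and project onto $e_1$ and $e_2$.

It remains to check the answers. Put $a=(a^++a^-)/2$ and $b=(x-y)/\lambda$. Then $(y,a)\in G$, and the relations $y^\pm\pm\mu a^\pm=x$ give

$$(a,-b)=\frac1{2\mu}(y^--y^+,\ a^--a^+)\in G .$$

For $(y',a')\in S_i$, skewness yields $\langle a,a'-a\rangle=\langle b,y'-y\rangle$. Therefore

$$\tfrac12\|a'\|^2\ge\tfrac12\|a\|^2+\langle b,y'-y\rangle\ge\psi_i(y)+\langle b,y'-y\rangle .$$

Thus $b\in\partial\psi_i(y)$, that is, $y=J_\lambda^{\partial\psi_i}x$ for both $i$. Take $M_j=\partial\psi_i$, which for $j=0$ means $\phi=\psi_i$.

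(iii) Answer the first $n$ queries as in (i). Apply Lemma 7 once more with $(\hat x_n,1)$, obtaining $(y,a)$, and form $M^{(1)}$ from the resulting position. Then

$$D^2\le\|q_1\|^2\le2+\sum_{i\le n}\lambda_{j,i},$$

and $D>0$ because $0\notin\Pi$. All the numbers $\mu$ were positive, so $Z=W$ and $\omega(\xi,-\xi)=(\xi,-\xi)$. It follows that $\langle a,\xi\rangle=\langle y,\xi\rangle$ for $\xi\in E$.

Put $t=\langle\hat x_n,e_1+e_2\rangle$. Since $y+a=\hat x_n$, we get $\langle a,e_1+e_2\rangle=t/2$. Hence

$$\operatorname{res}(\hat x_n)^2=\|a\|^2+\operatorname{dist}(\hat x_n,\Pi)^2\ge\frac{t^2}8+\frac{(t-1)^2}2\ge\frac1{10}.\qquad\square$$

**Corollary 2.** *Let $H_1=H_2$ be infinite-dimensional. Fix a contraction $f$, positive sequences $\{\lambda_{j,n}\}$, and exponents $s_j\in\{1,\frac12\}$ with $s_0=\frac12$. Consider all consistent problems (2) in which $M_j$ is composite whenever $s_j=\frac12$. There is a deterministic method that accesses each $M_j$ only through these resolvents and converges strongly to $p=P_\Omega f(p)$ on all such problems if and only if (11) holds.*

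**Proof.** Combine Theorem 1(i) with Theorem 2(i) and (ii). □

For $x_0=0$ and $f=0$, the constants $D$ in Theorems 1 and 2 agree. Thus, when all $s_j=1$ and all operators share parameters in $(0,1]$, the order $\sigma_n^{-1/2}$ in (12) is optimal among deterministic resolvent methods in infinite dimension.

## 4. Examples

The first two examples show that iteration (3) itself fails under (11), so a modification is needed. They are variants of Examples 5.2 and 5.3 in [11]. In both, $C=H_1=H_2$, $L=I$, $r_n=1$, the data $F,g,\phi,B_i$ vanish, and $f\equiv u\neq0$.

**Example 1.** Let $H_1=\mathbb R^2$, let $A_1$ be the rotation through $\pi/2$, and let $A_2=-A_1$. Then $\Omega=\{0\}$. Take $\lambda_{i,n}=\lambda_n=1/(n+2)$. Since $\Phi_n^A=(1+\lambda_n^2)^{-1}I$, iteration (3) satisfies

$$\|x_{n+1}-u\|\le(1-\alpha_n)\|x_n-u\|+\lambda_n^2\|u\| .$$

By Lemma 4, it converges to $u\notin\Omega$ whenever $\sum\alpha_n=\infty$. Algorithm 1, with the same resolvent parameters and all $s_j=1$, converges to $0$.

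**Example 2.** Let $H_1=\mathbb R$, $N=1$, $A_1=I$ and $\lambda_{1,n}=(n+2)^{-2}$. The same estimate holds with $\lambda_{1,n}$ in place of $\lambda_n^2$, so (3) again converges to $u\notin\Omega=\{0\}$. Although these parameters are summable, Algorithm 1 with all $s_j=\frac12$ converges to $0$.

**Example 3.** The experiments in [8] use $\lambda_{i,n}=1/(in+2)$, with $r_n=(n-1)/(2n^2-1)$ or $r_n=1/(2n^2-1)$. These sequences tend to zero, so [8, Theorem 1] does not cover them. Taken from $n=2$ on, the first two satisfy (11) with exponent $1$, and the third satisfies it with exponent $\frac12$.

## 5. Conclusions

After a change of iteration, the positive lower bounds on the resolvent parameters in [8] can be replaced by $\sum\lambda_n=\infty$ for each operator, and by $\sum\sqrt{\lambda_n}=\infty$ for composite operators. Strong convergence, the selected solution and independence from $\|L\|$ are retained. In infinite dimension, these conditions are necessary for deterministic resolvent methods in the classes of Corollary 2.

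Two questions remain open here. For a general monotone bifunction, $\sum r_n=\infty$ is sufficient and $\sum\sqrt{r_n}=\infty$ is necessary, but we have not closed the gap between them. Theorem 2 also does not address randomized methods.
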